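# Variance Reduced Methods Follow Their Deterministic Counterparts for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced methods such as SAGA and L-SVRG are designed to imitate the proximal gradient method at a fraction of its cost. We prove that they do so on every convex problem and over an infinite horizon. The largest distance ever reached between the stochastic and the deterministic iterates is bounded, in root mean square, by a multiple of the initial residual. This requires no strong convexity, no error bound, and not even the existence of a solution. The proof constructs a measure of the residual that is a supermartingale. It also covers SEGA and DIANA estimators, cocoercive operators, and three-operator splitting.

As a consequence, on each solvable problem the stochastic method has a given polynomial residual rate if and only if the deterministic method has it. We also obtain tight worst-case bounds on the variance and on the averaged residual. Finally, we close a gap in the convergence proof of the hybrid acceleration scheme of Sadeghi and Giselsson. We show that this scheme eventually accepts all steps of a locally fast method, and that one change of threshold gives it a global rate for every acceleration method.

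## 1 Introduction

This paper concerns the composite problem

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x)+g(x),\qquad F=\tfrac1N\sum_{i=1}^N f_i, \tag{1}
$$

in which each $f_i$ is convex and $L_i$-smooth and $g$ is closed, convex and proper. The proximal gradient method iterates the map $Tx=\operatorname{prox}_{\lambda g}(x-\lambda\nabla F(x))$ and uses $N$ component gradients per step. SAGA [11] and L-SVRG [15] replace $\nabla F$ by an unbiased estimate that uses $O(1)$ of them on average.

The usual picture is that these methods behave like $T$ with cheaper steps. Its support comes from worst-case bounds, proved separately for each problem class by measuring the distance to a solution. Such bounds do not compare the two methods on a given problem. They also miss a basic property of $T$: the residual $\|x-Tx\|$ never increases. Safeguarded acceleration of deterministic methods relies on this property [4, 12, 28, 29], because it keeps the fallback method from undoing the progress of an accepted step.

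Sadeghi and Giselsson [25] brought such safeguards to variance reduced methods. Their convergence proof needs the residuals *before* the accepted steps to be summable, whereas their safeguard bounds the residuals *after* them. An unbounded number of stochastic steps lies in between. This raises the question of how much a variance reduced method can lose when it starts from a point with small residual, possibly far from all solutions.

We answer this by comparing the stochastic iterates $x^k$ with whole deterministic trajectories. For SAGA with $\lambda=1/(4\max_iL_i)$ and the usual initialization, the result reads

$$
\mathbb E\sup_{k\ge0}\|x^k-T^kx^0\|^2\le CN^2\|x^0-Tx^0\|^2, \tag{2}
$$

where $C$ is an absolute constant. The randomness of the entire run thus has no more effect than $O(N)$ steps of the initial length, and the factor $N^2$ is optimal. Behind (2) is a function $S$, equivalent to the squared primal–dual residual, that decreases in conditional expectation at every step. It has four further consequences.

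- Deterministic rates transfer to the stochastic method problem by problem. For polynomial rates the converse also holds.
- For (1), the last iterate has residual $O(1/k)$ in root mean square. The total variance after step $k$ is $O(N^2/k^2)$ times the squared initial primal–dual distance to a solution, and this is tight.
- Infeasibility detection and max-margin implicit bias carry over from the deterministic method.
- The scheme of [25] converges when the residual is used as merit function. For the general merit functions admitted in [25, Theorem 5.2], it can diverge.

Without growth conditions, the earlier guarantees that we know for the unmodified methods are almost sure convergence [8, 23, 25] and rates for averaged or best iterates, as in [11, 22]. Faster residual rates are available for algorithms modified by momentum, regularization or anchoring [5, 30], and we do not improve those oracle complexities. Orvieto and Lucchi [20] compare gradient methods with gradient flow uniformly in time under strong convexity. Their bound for merely convex functions grows with the horizon. Lei, Wang and Yuan [16] study the stability of SVRG and SAGA under changes of the data. The closest precedent for our variance bound is the analysis of SARAH [19], which bounds the estimator error within one inner loop by the gradient at the start of that loop, when $g=0$.

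Our one-step estimate starts from the computation in [8] and [25, Theorem 5.1], and our assumption on the estimator is in the spirit of [13]. Non-optimal comparison points appear in the last-iterate analysis of [26]. Measuring progress by proximity to a nearly stationary point is done in [9]. The new step is to let the comparison point move under $T$, and to pay for the change in its component gradients with the decrease of its residual.

Section 2 collects standard facts. Sections 3 and 4 describe the basic method and the hybrid scheme. The results are stated in Section 5, their limits are examined in Section 6, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

We use the terminology of [2]. The resolvent of a maximally monotone operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$, and it is nonexpansive. A map $B$ is $\frac1L$-cocoercive if $\langle Bx-Bu,x-u\rangle\ge\frac1L\|Bx-Bu\|^2$ for all $x,u$. Gradients of convex $L$-smooth functions have this property.

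We write $\mathbb E_k$ for expectation given the history up to iteration $k$. A nonnegative supermartingale $(X_k)$ converges almost surely (a.s.). It satisfies $\mathbb E[X_\tau1_{\tau<\infty}]\le\mathbb EX_0$ for every stopping time $\tau$, and hence $\mathbb P(\sup_kX_k>t)\le\mathbb EX_0/t$. We need two more facts.

- *Robbins–Siegmund* [24]. If $X_k,e_k\ge0$ are adapted, $\mathbb E_kX_{k+1}\le X_k+e_k$, and $\sum_ke_k<\infty$ a.s., then $(X_k)$ converges a.s.
- *Davis's inequality* [7]. There is an absolute constant $c_0$ such that real martingale differences $m_k$ satisfy $\mathbb E\max_{l\le n}|\sum_{k<l}m_k|\le c_0\,\mathbb E(\sum_{k<n}m_k^2)^{1/2}$.

## 3 Problem formulation and basic method

We treat the inclusion

$$
0\in A_1w+A_2w+\tfrac1N\sum_{i=1}^NB_iw. \tag{3}
$$

Problem (1) is the case $A_1=\partial g$, $A_2=0$, $B_i=\nabla f_i$.

**Assumption 3.1.**

1. $A_1$ and $A_2$ are maximally monotone on $\mathbb R^d$, and each $B_i$ is $\frac1{L_i}$-cocoercive.
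2. The step size satisfies $0<\lambda\le1/\bar L$, where $\bar L=\frac1N\sum_iL_i$.

A *table* is a tuple $c=(c_1,\dots,c_N)$ of vectors in $\mathbb R^d$, and $\bar c$ is its mean. Put $P=J_{\lambda A_2}$. Let $Gx$ be the table with entries $G_ix=B_iPx$, and let $\bar Gx$ be its mean. Define

$$
M(x,b)=x-Px+J_{\lambda A_1}(2Px-x-\lambda b),\qquad Tx=M(x,\bar Gx). \tag{4}
$$

This is Davis–Yin splitting, and $P$ maps $\operatorname{fix}T$ onto the solution set of (3) [10]. For problem (1), $P=\mathrm{Id}$ and $T$ is the proximal gradient map. We write $\mathcal R=\mathrm{Id}-T$ and $r(x)=\|\mathcal Rx\|$.

Fix refresh rates $\rho_i\in(0,1]$ and let $\rho=\min_i\rho_i$. Tables are measured by

$$
\|c\|_L^2=\sum_i\frac{\lambda}{NL_i}\|c_i\|^2,\qquad \|c\|_\Gamma^2=\sum_i\frac{\lambda}{N\rho_iL_i}\|c_i\|^2 .
$$

The Cauchy–Schwarz inequality and $\lambda\bar L\le1$ give

$$
\lambda\|\bar c\|\le\|c\|_L\le\|c\|_\Gamma\le\rho^{-1/2}\|c\|_L. \tag{5}
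$$

The state of the *basic method* is a pair $z=(x,y)$ of a point and a table, with $\|z\|_\Gamma^2=\|x\|^2+\|y\|_\Gamma^2$. At iteration $k$, an estimate $v^k$ and a new table $y^{k+1}$ are computed from $z^k$ and a sample. Then

$$
x^{k+1}=M(x^k,v^k). \tag{6}
$$

The samples are identically distributed, and each is independent of the past.

**Assumption 3.2.** There is $\gamma\in(0,1)$ such that, for every state $z^k$ and every table $c$,

1. $\mathbb E_kv^k=\bar Gx^k$;
2. $\lambda^2\mathbb E_k\|v^k-\bar c\|^2\le(1-\gamma)\big(\|Gx^k-c\|_L^2+\|y^k-c\|_L^2\big)$;
3. $\mathbb E_k\|y_i^{k+1}-c_i\|^2\le(1-\rho_i)\|y_i^k-c_i\|^2+\rho_i\|G_ix^k-c_i\|^2$ for all $i$.

The first example is the family studied in [8, 25]:

$$
v^k=\bar y^k+\frac{G_{i_k}x^k-y^k_{i_k}}{Np_{i_k}},\qquad y_i^{k+1}=y_i^k+\varepsilon_i^k(G_ix^k-y_i^k). \tag{7}
$$

Here $\mathbb P(i_k=i)=p_i>0$, and $\varepsilon_i^k\in\{0,1\}$ has mean $\rho_i$. The variables of one iteration may be dependent. SAGA and the standard version of L-SVRG have $p_i=\rho_i=1/N$.

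The second example is DIANA [18]:

$$
v^k=\bar y^k+\tfrac1N\sum_iQ_i^k(G_ix^k-y_i^k),\qquad y_i^{k+1}=y_i^k+\rho\,Q_i^k(G_ix^k-y_i^k). \tag{8}
$$

The $Q_i^k$ are independent random maps with $\mathbb EQ_i^k(w)=w$ and $\mathbb E\|Q_i^k(w)-w\|^2\le\omega\|w\|^2$, and $\rho_i=\rho=1/(1+\omega)$. Coordinate SEGA [14] is the case where $N=1$ and $Q_1^k$ is $d$ times a uniformly random coordinate projection.

**Proposition 3.1.** *Assumptions 3.1(2) and 3.2 hold for (7) with $\gamma=1-2\lambda\max_i\frac{L_i}{Np_i}$, and for (8) with $\gamma=1-\lambda(\bar L+\frac{2\omega}{N}\max_iL_i)$, whenever $\gamma>0$.*

For (7), this is the full step size range of [25].

## 4 Hybrid acceleration scheme

Algorithm 1 is the scheme of [25] with one extra parameter $\kappa$. The original scheme has $\kappa=0$ and $\eta$ proportional to $V(z^0)$.

> **Algorithm 1.** Given $z^0$, constants $\eta,D,\delta>0$ and $\kappa\ge0$, and an integer $K_0\ge1$, set $k=j=0$ and repeat:
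>
> 1. Obtain a candidate $z^+$ from the acceleration method.
> 2. If (10) and (11) below hold, set $z^{k+1}=z^+$ and increase $k$ and $j$ by one.
> 3. Otherwise, take $K_0$ steps of the basic method and increase $k$ by $K_0$.

**Description of the algorithm.** The counter $j$ is the number of accepted candidates. A candidate may be any measurable function of the history. Anderson acceleration and limited-memory BFGS are typical choices.

**Safeguard conditions and merit function.** We use the norm of the primal–dual residual,

$$
V(z)=\big(\|x-M(x,\bar y)\|^2+\|y-Gx\|_\Gamma^2\big)^{1/2}. \tag{9}
$$

It vanishes exactly on $\mathcal Z^\star=\{(x,Gx):x\in\operatorname{fix}T\}$. The two tests are

$$
V(z^+)\le\eta\,(j+1)^{-1-\delta}(k+1)^{-\kappa}, \tag{10}
$$

$$
\|z^+-z^k\|_\Gamma\le DV(z^k). \tag{11}
$$

## 5 Convergence results

Assumptions 3.1 and 3.2 are in force from now on. Until Theorem 5.5, $(z^k)$ is generated by the basic method from a deterministic $z^0$.

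*Notation.* We write $\hat u=(u,Gu)$, $\xi^k=v^k-\bar Gx^k$ and $\sigma_k=\|y^k-Gx^k\|_L$. We set

$$
a=\frac{3}{\gamma\rho^2},\qquad\theta=\frac{\gamma}{20+\gamma}.
$$

The letter $C$ denotes constants that depend only on $\gamma$. The central object is

$$
S(z)=\min_{u\in\mathbb R^d}\Psi(z,u),\qquad\Psi(z,u)=\|z-\hat u\|_\Gamma^2+a\,r(u)^2. \tag{12}
$$

If $S(z)\le a\epsilon^2$, then $x$ lies within $\sqrt a\,\epsilon$ of a point with residual at most $\epsilon$.

The first theorem says that $S$ plays the role that $r^2$ plays for $T$.

**Theorem 5.1.** *For every $z=(x,y)$,*

$$
r(x)^2\le3S(z),\qquad\frac{\rho}{16}V(z)^2\le S(z)\le\frac{7}{\gamma\rho^2}V(z)^2. \tag{13}
$$

*Along the basic method,*

$$
\mathbb E_kS(z^{k+1})\le S(z^k)-\tfrac\gamma4\sigma_k^2. \tag{14}
$$

*In particular, every stopping time $\tau$ satisfies*

$$
\mathbb E\big[V(z^\tau)^21_{\tau<\infty}\big]\le\frac{112}{\gamma\rho^3}V(z^0)^2. \tag{15}
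$$

*Moreover, for every integer $n\ge1/\rho$,*

$$
\mathbb E_kS(z^{k+2n})\le(1-\theta)S(z^k)+\theta a\,r(T^nx^k)^2. \tag{16}
$$

The next theorem is the main result. Like Theorem 5.1, it does not assume that (3) has a solution.

**Theorem 5.2.** *Let $u^k=T^kx^0$. Then*

$$
\mathbb E\sup_{k\ge0}\|x^k-u^k\|^2\le C\,S(z^0), \tag{17}
$$

$$
\sum_{k\ge0}\mathbb E\|\mathcal Rx^k-\mathcal Ru^k\|^2\le\frac{36}\gamma S(z^0), \tag{18}
$$

$$
\sum_{k\ge0}\mathbb E\|x^{k+1}-Tx^k\|^2\le\sum_{k\ge0}\lambda^2\mathbb E\|\xi^k\|^2\le\frac4\gamma S(z^0). \tag{19}
$$

If $y^0=Gx^0$, then $S(z^0)\le a\,r(x^0)^2$, and (17) gives (2). Variance reduction is essential here. For linear $f_i$ with different gradients, constant-step SGD departs from gradient descent at the rate $\sqrt k$.

**Corollary 5.1.**

1. *Almost surely, $x^k-x^{k+1}$ converges to the element of least norm in the closure of the range of $\mathcal R$.*
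2. *In (1), let $g=0$ and $f_i(x)=\log(1+e^{-\langle h_i,x\rangle})$. Suppose that the set $\{w:\langle h_i,w\rangle\ge1\ \forall i\}$ is nonempty, and let $w^\star$ be its element of least norm. Then $x^k=w^\star\log k+O(\log\log k)$ a.s.*

A nonzero limit in the first statement certifies that (3) has no solution. Related results are known for coordinate methods [21] and, for the second statement, for variance reduced normalized steepest descent [17].

Inequality (16) converts any deterministic bound into a stochastic one.

**Theorem 5.3.** *Let $x^\star\in\operatorname{fix}T$ and $z^\star=(x^\star,Gx^\star)$.*

1. *Let $R,\epsilon>0$, $\beta\in(0,1)$ and $\|z^0-z^\star\|_\Gamma\le R$. Suppose that $n\ge1/\rho$ and that $r(T^nu)\le\epsilon$ whenever $\|u-x^\star\|\le R/\sqrt\beta$. Then*
$$
\mathbb P\Big(S(z^k)\le\frac{2a\epsilon^2}\beta\Big)\ge1-2\beta\qquad\text{for all }k\ge2n\Big\lceil\frac1\theta\log\Big(1+\frac{R^2}{a\epsilon^2}\Big)\Big\rceil .
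$$
2. *For each $\nu>0$, the following are equivalent.*
   - *(a) $\sup_{u\in U}r(T^nu)=O(n^{-\nu})$ for every bounded set $U$.*
   - *(b) For every bounded set of initial states and every $\beta\in(0,1)$, there is $K$ such that $\mathbb P(V(z^k)\le Kk^{-\nu})\ge1-\beta$ for all $k\ge1$ and all $z^0$ in that set.*

**Remark 5.1.** For SAGA, the first part turns a deterministic iteration count $n(\epsilon)$ into $O((n(\epsilon)+N)\log(1/\epsilon))$ component gradients, with accuracy measured by $S$. The classical linear rate is also contained in (16). Consider problem (1) with $\operatorname{dist}(u,\operatorname{fix}T)\le\chi\,r(u)$ for all $u$. Then $\operatorname{dist}(x,\operatorname{fix}T)^2\le(1+\chi^2/a)S(z)$. By (A.10) below, $a\,r(T^nx)^2\le S(z)/2$ once $n^2\ge8(a+\chi^2)$. Hence $\mathbb ES$ shrinks by a constant factor every $O(\chi+1/\rho)$ steps.

We now turn to worst-case rates. Set $\alpha=1$ for problem (1), and $\alpha=\frac12$ for the general inclusion (3).

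**Theorem 5.4.** *Let $z^\star\in\mathcal Z^\star$ and $R=\|z^0-z^\star\|_\Gamma$. For all $k\ge1$,*

$$
\mathbb ES(z^k)+\mathbb E\,r(x^k)^2+\sum_{j\ge k}\lambda^2\mathbb E\|\xi^j\|^2+\mathbb E\sup_{j\ge0}\|x^{k+j}-T^jx^k\|^2\le\frac{CR^2}{\rho^2k^{2\alpha}}, \tag{20}
$$

$$
\frac1k\sum_{j=2k}^{3k-1}\mathbb E\,r(x^j)^2\le\frac{8R^2}{k^{2\alpha}}+\frac{CR^2}{\rho^2k^{2\alpha+1}}. \tag{21}
$$

*For problem (1), moreover, $\sum_{j\ge0}\lambda\mathbb E\|\xi^j\|\le CR/\sqrt\rho$.*

**Remark 5.2.** The leading term in (21) does not depend on $\rho$. The last statement says that almost every run is a proximal gradient method with absolutely summable errors, in the sense of [6].

The final theorem concerns the hybrid scheme.

**Theorem 5.5.** *Suppose that $\operatorname{fix}T\ne\emptyset$. Let $(z^k)$ be generated by Algorithm 1 with $\kappa\in[0,\alpha]$ and an arbitrary acceleration method.*

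1. *The sequence $(z^k)$ converges a.s. to a point of $\mathcal Z^\star$.*
2. *$\mathbb EV(z^k)^2=O(k^{-2\kappa})$, with a constant that does not depend on the acceleration method.*
3. *Suppose that there are $\epsilon_0>0$ and $q<1$ such that every candidate computed when $V(z^k)\le\epsilon_0$ satisfies (11) and $V(z^+)\le qV(z^k)$. Then a.s. only finitely many candidates are rejected.*

With $\kappa=\alpha$, the scheme therefore keeps the worst-case exponent of the basic method. Under the hypothesis of part 3, it also attains the local rate of the acceleration method.

## 6 Examples

The first result shows that the dependence on $\rho$ and $k$ above is sharp for problem (1). In it, $c>0$ is an absolute constant.

**Proposition 6.1.** *Consider (7) with $p_i=1/N$, $\rho_i=\rho$, $L_i=1$, $\lambda=\frac14$ and $y^0=Gx^0$.*

1. *If $N\ge4$ and $\rho=1/N$, there is an instance of (1) with*
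$$
\mathbb E\|x^{8N}-T^{8N}x^0\|^2\ge cN^2r(x^0)^2>0.
$$
2. *If $N$ is even and $k\ge\max\{8,1/\rho\}$, there is an instance of (1) with $R>0$ and*
$$
\sum_{j\ge k}\lambda^2\mathbb E\|\xi^j\|^2\ge\frac{cR^2}{\rho^2k^2},\qquad\frac1k\sum_{j=2k}^{3k-1}\mathbb E\,r(x^j)^2\ge cR^2\Big(\frac1{k^2}+\frac1{\rho^2k^3}\Big).
$$

Theorem 5.2 of [25] asserts convergence of the hybrid scheme for every nonnegative merit function $\tilde V$ such that $\tilde V(z^k)\to0$ implies $V(z^k)\to0$. Some further condition is needed.

**Proposition 6.2.** *There are a solvable instance of (1), a continuous merit function $\tilde V$ with this property, and an acceleration method for which Algorithm 1, with $\kappa=0$ and $\tilde V$ in place of $V$, generates an unbounded sequence.*

## 7 Conclusion

Unbiased variance reduced methods have a residual measure that is a supermartingale, and they remain near the corresponding deterministic trajectory forever. Rates, behavior on unsolvable problems, and safeguarding can therefore be taken over from the deterministic theory.

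We do not know whether the logarithm in Theorem 5.3(1) is necessary. We also do not claim that the powers of $\rho$ in (15), or in the bound on $\mathbb E\,r(x^k)^2$ in (20), are optimal. Biased estimators such as SAG and SARAH are not covered.

## Appendix A

### A.1 Proof of Proposition 3.1

Unbiasedness is immediate in both cases.

For (7), condition (3) of Assumption 3.2 holds with equality. Let $U=(y^k_{i_k}-c_{i_k})/(Np_{i_k})$. Then

$$
v^k-\bar c=\frac{G_{i_k}x^k-c_{i_k}}{Np_{i_k}}-(U-\mathbb E_kU).
$$

Bounding the variance of $U$ by its second moment gives

$$
\lambda^2\mathbb E_k\|v^k-\bar c\|^2\le\sum_i\frac{2\lambda L_i}{Np_i}\cdot\frac\lambda{NL_i}\big(\|G_ix^k-c_i\|^2+\|y_i^k-c_i\|^2\big),
$$

which implies condition (2). Summing $\lambda L_i/N\le p_i/2$ over $i$ gives $\lambda\bar L\le\frac12$.

For (8), $\lambda\bar L\le1$ is clear. Put $w_i=G_ix^k-y_i^k$. Since $\rho^2\mathbb E_k\|Q_i^k(w_i)\|^2\le\rho\|w_i\|^2$,

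$$
\mathbb E_k\|y_i^{k+1}-c_i\|^2\le\|y_i^k-c_i\|^2+2\rho\langle y_i^k-c_i,w_i\rangle+\rho\|w_i\|^2,
$$

and this is condition (3). Independence and Cauchy–Schwarz give

$$
\lambda^2\mathbb E_k\|v^k-\bar c\|^2\le\lambda\bar L\|Gx^k-c\|_L^2+\frac{\lambda\omega\max_iL_i}N\|w\|_L^2.
$$

Condition (2) follows from $\|w\|_L^2\le2\|Gx^k-c\|_L^2+2\|y^k-c\|_L^2$. ∎

### A.2 Lemmas for the proof of Theorem 5.1

Write $\Delta(x,u)=\|Gx-Gu\|_L^2$. By (5) and cocoercivity,

$$
\lambda^2\|\bar Gx-\bar Gu\|^2\le\Delta(x,u)\le\lambda\langle\bar Gx-\bar Gu,Px-Pu\rangle. \tag{A.1}
$$

The first two lemmas are standard splitting estimates; compare [10].

**Lemma A.1.** *Let $m=M(x,b)-M(u,b')$ and $e=\lambda(b-b')$. Then*

$$
\|m\|^2+\|x-u-m-e\|^2\le\|x-u\|^2-2\langle e,Px-Pu\rangle+\|e\|^2.
$$

*In particular, $M(x,\cdot)$ is $\lambda$-Lipschitz.*

*Proof.* Put $s=x-u$, $p=Px-Pu$ and $t=s-p$. Let $w$ be the difference of the two values of $J_{\lambda A_1}$ in (4). Then $m=t+w$ and $s-m=p-w$. Monotonicity of $A_2$ and $A_1$ gives

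$$
\langle t,p\rangle\ge0,\qquad\langle p-t-e-w,w\rangle\ge0.
$$

Their sum is $\langle s-m,m\rangle-\langle e,w\rangle\ge0$. The claim now follows from the identity

$$
\|m\|^2+\|s-m-e\|^2=\|s\|^2-2\langle e,p\rangle+\|e\|^2-2\big(\langle s-m,m\rangle-\langle e,w\rangle\big).\qquad∎
$$

**Lemma A.2.** *For all $x,u$ and all $n\ge1$,*

$$
\|Tx-Tu\|^2+\max\big\{\Delta(x,u),\tfrac12\|\mathcal Rx-\mathcal Ru\|^2\big\}\le\|x-u\|^2, \tag{A.2}
$$

$$
\Delta(u,Tu)\le r(u)^2-r(Tu)^2, \tag{A.3}
$$

$$
r(T^nx)\le r(u)+\sqrt{2/n}\,\|x-u\|. \tag{A.4}
$$

*Proof.* Let $W=\mathcal Rx-\mathcal Ru-\lambda(\bar Gx-\bar Gu)$. Lemma A.1 and (A.1) give

$$
\|Tx-Tu\|^2+\|W\|^2+\Delta(x,u)\le\|x-u\|^2.
$$

Also $\frac12\|\mathcal Rx-\mathcal Ru\|^2\le\|W\|^2+\Delta(x,u)$, which proves (A.2). The choice $x=Tu$ gives (A.3), so $r$ does not increase under $T$.

Summing (A.2) along the orbits of $x$ and $u$ yields an index $j<n$ with $\|\mathcal RT^jx-\mathcal RT^ju\|^2\le2\|x-u\|^2/n$. Since $r(T^nx)\le r(T^jx)$ and $r(T^ju)\le r(u)$, we obtain (A.4). ∎

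The next lemma is the key step.

**Lemma A.3.** *For every state $z^k$ and every $u\in\mathbb R^d$,*

$$
\mathbb E_k\Psi(z^{k+1},Tu)\le\Psi(z^k,u)-\tfrac\gamma4\sigma_k^2.
$$

*In particular, $\|z^k-z^\star\|_\Gamma^2$ is a supermartingale for each $z^\star\in\mathcal Z^\star$.*

*Proof.* Put $\Delta=\Delta(x^k,u)$ and $Y=\|y^k-Gu\|_L^2$. Apply Lemma A.1 to $(x^k,v^k)$ and $(u,\bar Gu)$. By (A.1) and Assumption 3.2(1)–(2) with $c=Gu$,

$$
\mathbb E_k\|x^{k+1}-Tu\|^2\le\|x^k-u\|^2-2\Delta+(1-\gamma)(\Delta+Y). \tag{A.5}
$$

By Assumption 3.2(3) and (5),

$$
\mathbb E_k\|y^{k+1}-Gu\|_\Gamma^2\le H:=\|y^k-Gu\|_\Gamma^2-Y+\Delta,\qquad H\le\frac{\Delta+Y}\rho.
$$

We now move the reference table from $Gu$ to $GTu$. Use Young's inequality with $t=\gamma\rho/2$, for which $(1+1/t)/\rho\le a$. With (5) and (A.3), this gives

$$
\begin{aligned}
\mathbb E_k\|y^{k+1}-GTu\|_\Gamma^2&\le(1+t)H+\frac{1+1/t}\rho\,\Delta(u,Tu)\\
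&\le H+\tfrac\gamma2(\Delta+Y)+a\big(r(u)^2-r(Tu)^2\big).
\end{aligned}
$$

Adding (A.5) yields $\mathbb E_k\Psi(z^{k+1},Tu)\le\Psi(z^k,u)-\frac\gamma2(\Delta+Y)$. The claim follows from $\sigma_k^2\le2(\Delta+Y)$. For the last statement, take $u\in\operatorname{fix}T$. ∎

**Lemma A.4.** *Let $u^k=T^kx^0$, $\Delta_k=\Delta(x^k,u^k)$ and*

$$
W_k=x^k-u^k-(x^{k+1}-u^{k+1})-\lambda(v^k-\bar Gu^k).
$$

*Then*

$$
\mathbb E_k\|x^{k+1}-Tx^k\|^2\le\lambda^2\mathbb E_k\|\xi^k\|^2\le\sigma_k^2,\qquad\lambda^2\mathbb E_k\|v^k-\bar Gu^k\|^2\le\Delta_k+\sigma_k^2, \tag{A.6}
$$

*and for every $n$,*

$$
\mathbb E\|x^n-u^n\|^2+\sum_{k<n}\mathbb E\big(\Delta_k+\|W_k\|^2\big)\le\sum_{k<n}\mathbb E\sigma_k^2. \tag{A.7}
$$

*Proof.* The first chain in (A.6) follows from the Lipschitz property of $M(x^k,\cdot)$ and Assumption 3.2(2) with $c=Gx^k$. The second inequality then follows from unbiasedness and (A.1). Hence Lemma A.1 gives

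$$
\mathbb E_k\big(\|x^{k+1}-u^{k+1}\|^2+\|W_k\|^2\big)\le\|x^k-u^k\|^2-\Delta_k+\sigma_k^2.
$$

Take expectations and sum, using $x^0=u^0$. ∎

### A.3 Proof of Theorem 5.1

The minimum in (12) is attained because $\Psi(z,\cdot)$ is continuous and coercive. The function $\sqrt S$ is $1$-Lipschitz in $\|\cdot\|_\Gamma$, so $S$ is measurable.

*Proof of (13).* By Lemma A.1 and (5), $\|M(x,\bar y)-Tx\|\le\|y-Gx\|_\Gamma$. Therefore

$$
r(x)\le\sqrt2\,V(z),\qquad V(z)\le r(x)+2\|y-Gx\|_\Gamma. \tag{A.8}
$$

As $a\ge3$, we get $S(z)\le\Psi(z,x)\le(1+2a)V(z)^2\le\frac73aV(z)^2$. This is the upper bound on $S$.

For any $u$, (A.2) and (5) give

$$
r(x)\le r(u)+\sqrt2\|x-u\|,\qquad\|Gx-Gu\|_\Gamma\le\rho^{-1/2}\|x-u\|.
$$

By Cauchy–Schwarz, $r(x)^2\le(1/a+2)\Psi(z,u)\le3\Psi(z,u)$. Similarly,

$$
V(z)\le r(u)+(\sqrt2+2\rho^{-1/2})\|x-u\|+2\|y-Gu\|_\Gamma,
$$

so $V(z)^2\le\rho^{-1}\big(\frac13+(2+\sqrt2)^2+4\big)\Psi(z,u)\le16\Psi(z,u)/\rho$. Minimizing over $u$ proves (13).

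*Proof of (14) and (15).* Apply Lemma A.3 with a minimizer $u$ of $\Psi(z^k,\cdot)$, and use $S(z^{k+1})\le\Psi(z^{k+1},Tu)$. This gives (14). Optional stopping and (13) give (15).

*Proof of (16).* By the Markov property we may take $k=0$. Use the notation of Lemma A.4, and let $\Sigma=\sum_{j<2n}\mathbb E\sigma_j^2$. For $n\le j<2n$,

$$
S(z^j)\le\Psi(z^j,u^j)\le\|x^j-u^j\|^2+\frac2\rho(\sigma_j^2+\Delta_j)+a\,r(u^n)^2.
$$

Take expectations and average over these $j$. Since $\mathbb ES(z^j)$ is nonincreasing, (A.7) gives

$$
\mathbb ES(z^{2n})\le\Big(1+\frac4{\rho n}\Big)\Sigma+a\,r(u^n)^2\le5\Sigma+a\,r(u^n)^2.
$$

By (14), $\Sigma\le\frac4\gamma\big(S(z^0)-\mathbb ES(z^{2n})\big)$. Substituting and rearranging proves (16). ∎

### A.4 Proofs of Theorem 5.2 and Corollary 5.1

By (14), $\sum_k\mathbb E\sigma_k^2\le4S(z^0)/\gamma$. Together with (A.6), this proves (19).

Next, we have the identity

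$$
\mathcal Rx^k-\mathcal Ru^k=W_k+\lambda(v^k-\bar Gu^k)+(x^{k+1}-Tx^k).
$$

By (A.6), its expected squared norm is at most $3\mathbb E(\|W_k\|^2+\Delta_k+2\sigma_k^2)$. By (A.7), these terms sum to at most $9\sum_k\mathbb E\sigma_k^2$. This proves (18).

For (17), let $m_k=-2\lambda\langle\xi^k,Px^k-Pu^k\rangle$. These are martingale differences, and $|m_k|\le2\lambda\|\xi^k\|\|x^k-u^k\|$. Since $\lambda^2\|v^k-\bar Gu^k\|^2\le2\lambda^2\|\xi^k\|^2+2\Delta_k$, Lemma A.1 and (A.1) give the pathwise bound

$$
\|x^{k+1}-u^{k+1}\|^2\le\|x^k-u^k\|^2+m_k+2\lambda^2\|\xi^k\|^2.
$$

Let $X_n=\max_{k\le n}\|x^k-u^k\|^2$, which is integrable by (A.7), and let $\Xi=\sum_k\lambda^2\|\xi^k\|^2$. Davis's inequality yields

$$
\mathbb EX_n\le2\mathbb E\Xi+2c_0\mathbb E\sqrt{X_n\Xi}\le(2+2c_0^2)\mathbb E\Xi+\tfrac12\mathbb EX_n.
$$

Rearrange, let $n\to\infty$, and use (19). This proves the theorem.

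For the corollary, note that $T$ is averaged by (A.2). For an averaged map, $\mathcal RT^kx^0$ converges to the least-norm element of the closure of the range of $\mathcal R$ [1]. By (18) and (19), $x^k-x^{k+1}-\mathcal Ru^k\to0$ a.s., which proves the first statement.

In the second statement, $T$ is a gradient step whose size is at most the inverse smoothness constant of $F$. For separable logistic regression with such a step, $u^k=w^\star\log k+O(\log\log k)$ from any starting point [27, Theorem 3]. By (17), $\sup_k\|x^k-u^k\|$ is finite a.s. ∎

### A.5 Proof of Theorem 5.3

**Lemma A.5.** *Let $\tau$ be a stopping time, possibly infinite, and put $s_k=\mathbb E[S(z^k)1_{\tau>k}]$. Then $(s_k)$ is nonincreasing. If $n\ge1/\rho$ and $\mathbb E[r(T^nx^m)^21_{\tau>m}]\le\varphi(n)^2$ for all $m$, then*

$$
s_{m+2nl}\le(1-\theta)^ls_m+a\varphi(n)^2\qquad(m,l\ge0). \tag{A.9}
$$

*If this hypothesis holds for all $n\ge1/\rho$ with $\varphi(n)=Kn^{-\nu}$, then*

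$$
s_k\le C_\nu\big(\rho^{-2\nu}S(z^0)+aK^2\big)k^{-2\nu}\qquad(k\ge1),
$$

*where $C_\nu$ depends only on $\gamma$ and $\nu$.*

*Proof.* The indicators $1_{\tau>k}$ are adapted and nonincreasing. Thus (14) shows that $(s_k)$ is nonincreasing, and (16) gives $s_{m+2n}\le(1-\theta)s_m+\theta a\varphi(n)^2$. Iterating proves (A.9).

For the last claim, fix $l$ with $(1-\theta)^l\le\frac12 4^{-\nu}$. If $k<8l/\rho$, then $k^{2\nu}s_k\le(8l/\rho)^{2\nu}S(z^0)$. Otherwise, take $n=\lfloor k/(4l)\rfloor$ and $m=k-2nl$. Then $n\ge k/(8l)\ge1/\rho$ and $k/2\le m<k$, so (A.9) gives

$$
k^{2\nu}s_k\le\tfrac12m^{2\nu}s_m+(8l)^{2\nu}aK^2.
$$

Induction on $k$ proves the claim with $C_\nu=2(8l)^{2\nu}$. ∎

*Part 1.* Let $\tau$ be the first $k$ with $\|z^k-z^\star\|_\Gamma>R/\sqrt\beta$. By Lemma A.3, $\mathbb P(\tau<\infty)\le\beta$. We have $S(z^0)\le\Psi(z^0,x^\star)\le R^2$, and (A.9) applies with $\varphi(n)=\epsilon$. Hence $s_k\le2a\epsilon^2$ for the stated $k$. Markov's inequality completes the proof.

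*Part 2, (a) implies (b).* Choose $R$ large enough for the whole set of initial states, and define $\tau$ as above with $\beta/2$ in place of $\beta$. By (a), Lemma A.5 applies with $\varphi(n)=O(n^{-\nu})$. So $s_k=O(k^{-2\nu})$, uniformly in $z^0$. Markov's inequality and (13) give (b).

*Part 2, (b) implies (a).* It suffices to treat a ball $U$ centered at $x^\star$, and $T$ maps such a ball into itself. Take $K$ from (b) for the bounded set $\{\hat u:u\in U\}$ and $\beta=\frac12$.

Run the basic method from $\hat u$ with $u\in U$. By (A.8), $r(x^n)\le\sqrt2Kn^{-\nu}$ with probability at least $\frac12$. By Lemma A.3, $\mathbb E\|x^n-T^nu\|^2\le a\,r(u)^2$, so $\|x^n-T^nu\|\le2\sqrt a\,r(u)$ with probability at least $\frac34$. Some outcome satisfies both bounds. For that outcome, (A.4) gives the deterministic inequality

$$
r(T^{2n}u)\le r(x^n)+\sqrt{2/n}\,\|T^nu-x^n\|\le\sqrt2Kn^{-\nu}+\sqrt{8a/n}\;r(u).
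$$

Let $\psi(n)=\sup_{u\in U}r(T^nu)$, which is finite and nonincreasing. Replacing $u$ by $T^nu$ yields

$$
\psi(3n)\le\sqrt2Kn^{-\nu}+\sqrt{8a/n}\,\psi(n).
$$

For large $n$ we have $3^\nu\sqrt{8a/n}\le\frac12$. Hence $3^{j\nu}\psi(3^j)$ is bounded in $j$, and (a) follows by monotonicity. ∎

### A.6 Proof of Theorem 5.4

We first recall the deterministic bound

$$
r(T^nu)\le2n^{-\alpha}\|u-x^\star\|\qquad(x^\star\in\operatorname{fix}T). \tag{A.10}
$$

For $\alpha=\frac12$, it follows from (A.4). For problem (1), let $\Phi=F+g$ and $u^j=T^ju$. Since $F$ is $\bar L$-smooth and $\lambda\bar L\le1$, [3, Lemma 2.3 and Theorem 3.1] give, for $j\ge1$,

$$
r(u^j)^2\le2\lambda\big(\Phi(u^j)-\Phi(u^{j+1})\big),\qquad2\lambda\big(\Phi(u^j)-\min\Phi\big)\le\frac{\|u-x^\star\|^2}j.
$$

Take $j=\lceil n/2\rceil$ and sum the first inequality from $j$ to $n$. This gives $(n-j+1)\,r(u^n)^2\le\|u-x^\star\|^2/j$, which proves (A.10).

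Now write $z^\star=(x^\star,Gx^\star)$. By Lemma A.3, $\mathbb E\|x^m-x^\star\|^2\le R^2$ for all $m$. So Lemma A.5 applies with $\tau=\infty$, $\nu=\alpha$ and $K=2R$. As $S(z^0)\le R^2$ and $\alpha\le1$, it gives

$$
\mathbb ES(z^k)\le\frac{CR^2}{\rho^2k^{2\alpha}}.
$$

The other terms in (20) are at most $C\,\mathbb ES(z^k)$, by (13) and by Theorem 5.2 applied from time $k$.

Applying (18) from time $k$ bounds the left side of (21) by

$$
2\,\mathbb E\,r(T^kx^k)^2+\frac{72}{\gamma k}\mathbb ES(z^k).
$$

Thus (21) follows from (A.10) and (20).

Finally, let $\alpha=1$ and $m_0=\lceil1/\rho\rceil$. Cauchy–Schwarz, (19) and (20) give

$$
\sum_{j<m_0}\lambda\mathbb E\|\xi^j\|\le CR\sqrt{m_0},\qquad\sum_{m\le j<2m}\lambda\mathbb E\|\xi^j\|\le\frac{CR}{\rho\sqrt m}.
$$

Summing over $m=m_0,2m_0,4m_0,\dots$ proves the last statement. ∎

### A.7 Proof of Theorem 5.5

Put $\eta_j=\eta(j+1)^{-1-\delta}$ for $j\ge0$, and $\eta_{-1}=V(z^0)$. Let $t_j$ be the iteration at which a candidate is accepted while the counter equals $j$, with $t_j=\infty$ if this never happens. Let $b_0=0$ and $b_{j+1}=t_j+1$. All of these are stopping times.

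We may suppose that a sample is drawn at every iteration, whether or not it is used. For a stopping time $b$, on $\{b<\infty\}$, let $(z^{b,k})_{k\ge b}$ be the basic method started at $z^b$ and driven by these samples. Conditionally on the history up to $b$, it is an ordinary run of the basic method. It agrees with $(z^k)$ until the next acceptance.

*The jumps are summable.* Let $E_j=\|z^{t_j+1}-z^{t_j}\|_\Gamma$ if $t_j<\infty$, and $E_j=0$ otherwise. By (10), $V(z^{b_j})\le\eta_{j-1}$ on $\{b_j<\infty\}$. Apply (15) to the run started at $b_j$, and use (11). This gives

$$
\|E_j\|_{L^2}\le CD\rho^{-3/2}\eta_{j-1}. \tag{A.11}
$$

Hence $\sum_j\|E_j\|_{L^2}<\infty$. This is the estimate missing in [25].

Fix $z^\star\in\mathcal Z^\star$ and let $X_k=\|z^k-z^\star\|_\Gamma$. Lemma A.3 and optional stopping give $\|X_{t_j\wedge m}\|_{L^2}\le\|X_{b_j\wedge m}\|_{L^2}$. Also, $X_{b_{j+1}\wedge m}\le X_{t_j\wedge m}+E_j$. Since $b_m\ge m$, it follows that

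$$
\|X_m\|_{L^2}\le R_1:=X_0+CD\rho^{-3/2}\sum_{j\ge-1}\eta_j\qquad\text{for all }m. \tag{A.12}
$$

*Part 1.* Let $e_k=\|z^{k+1}-z^k\|_\Gamma$ if a candidate is accepted at iteration $k$, and $e_k=0$ otherwise. This sequence is adapted, and it is a.s. summable by (A.11). Lemma A.3 and Jensen's inequality give $\mathbb E_kX_{k+1}\le X_k+e_k$. So $(X_k)$ converges a.s. by Robbins–Siegmund. This holds simultaneously for a countable dense subset of $\mathcal Z^\star$, and hence for all $z^\star\in\mathcal Z^\star$.

Next, $\liminf_kV(z^k)=0$ a.s. If infinitely many candidates are accepted, this follows from (10). Otherwise, $(z^k)$ eventually agrees with one of the countably many runs $(z^{b_j,k})_k$. Along each of these, $S\to0$ a.s. by (14) and (20), and so $V\to0$ by (13).

The bounded sequence $(z^k)$ therefore has a cluster point in $\mathcal Z^\star$. Its distance to that point converges, so the whole sequence converges to it. The same argument applies to the basic method alone.

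*Part 2.* Let $k\ge1$ and $m=\lfloor k/2\rfloor$. If no candidate is accepted at iterations $m,\dots,k-1$, then $z^k=z^{m,k}$. Otherwise, $z^k=z^{b_{j+1},k}$ for some $j$ with $m\le t_j<k$. Thus

$$
S(z^k)\le S(z^{m,k})+\sum_j1_{\{m\le t_j<k\}}\,S(z^{b_{j+1},k}).
$$

Bound the first term by (20) and (A.12). On $\{m\le t_j<k\}$, test (10) gives $V(z^{b_{j+1}})\le\eta_j(k/2)^{-\kappa}$. So (13) and (14) yield

$$
\mathbb ES(z^k)\le\frac C{\rho^2}\Big(R_1^2k^{-2\alpha}+k^{-2\kappa}\sum_{j\ge0}\eta_j^2\Big).
$$

Since $\kappa\le\alpha$, the claim follows from (13).

*Part 3.* Consider first a run of the basic method alone, and put $\Lambda=\liminf_l\,(lK_0)^{2\alpha}S(z^{lK_0})$. Fatou's lemma and (20), applied from time $m$, give

$$
\mathbb E_m\Lambda\le C\rho^{-2}\operatorname{dist}_\Gamma(z^m,\mathcal Z^\star)^2.
$$

The right side tends to zero a.s. by part 1. Since $\mathbb E\min\{1,\Lambda\}\le\mathbb E\min\{1,\mathbb E_m\Lambda\}$, dominated convergence shows that $\Lambda=0$ a.s.

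Now consider the event $\{b_j<\infty,\ t_j=\infty\}$. On it, the candidates at all iterations $k=b_j+lK_0$ are rejected. By the previous paragraph and (13), a.s. on this event one such $k$ satisfies

$$
V(z^k)\le\min\{\epsilon_0,\ \eta_j(k+1)^{-\kappa}\}.
$$

The candidate at that iteration passes both tests. The event is therefore null, and a.s. infinitely many candidates are accepted.

Finally, take $j$ so large that $\eta_j\le\epsilon_0$ and $(\frac{j+1}{j+2})^{2+\delta}\ge q$. Let $k=t_j$, so that $k\ge j$. The next candidate satisfies (11) and

$$
V(z^+)\le q\,\eta_j(k+1)^{-\kappa}\le\eta_{j+1}(k+2)^{-\kappa}.
$$

It is therefore accepted, and by induction so are all later candidates. ∎

## Appendix B

### B.1 Proof of Proposition 6.1

In both parts, $g=0$.

*Part 1.* Let $d=1$, $f_1(x)=x^2/2$, $f_i=0$ for $i\ge2$, and $x^0=1$. Then $r(x^0)=1/(4N)$ and $T^kx^0>0$ for all $k$. With probability at least $(1-2/N)^{8N}\ge4^{-16}$, index $1$ is neither sampled nor refreshed during the first $8N$ iterations. On this event, $v^k=1/N$ throughout, so $x^{8N}=-1$. The deviation is then at least $1=4Nr(x^0)$.

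*Part 2.* Let $d=2$, $\mu=4/k$ and $f_i(x)=\frac12\langle h_i,x\rangle^2$. Here $h_i=(2^{-1/2},\pm\sqrt\mu)$, and each sign is used $N/2$ times. Then $\|h_i\|\le1$ and $\mathcal Rx=(x_1/8,\,x_2/k)$. Start at $x^0=(0,1)$. The solution is $0$, and $1\le R^2\le1+1/(\rho k)\le2$.

Taking expectations in (6) and (7) gives

$$
\mathbb Ex^j=(1-1/k)^jx^0,\qquad\mathbb E\big[y_i^j-\nabla f_i(x^j)\big]=\zeta_j\langle h_i,x^0\rangle h_i,
$$

where $\zeta_0=0$ and $\zeta_{j+1}=(1-\rho)\zeta_j+\frac1k(1-\frac1k)^j$. For $k\le j\le3k$, therefore,

$$
\zeta_j\ge\frac1k\Big(1-\frac1k\Big)^j\,\frac{1-(1-\rho)^j}\rho\ge\frac1{128\rho k}.
$$

Let $w_i$ be the first coordinate of $y_i^j-\nabla f_i(x^j)$. Then $\mathbb Ew_i=\pm\zeta_j\sqrt{\mu/2}$ and $\mathbb E\bar w=0$. By Jensen's inequality, the first coordinate of $\xi^j$ satisfies

$$
\lambda^2\mathbb E(\xi_1^j)^2=\frac{\lambda^2}N\sum_i\mathbb E(w_i-\bar w)^2\ge\frac{\lambda^2\mu\zeta_j^2}2\ge\frac{c}{\rho^2k^3}.
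$$

Summing over $k\le j<2k$ proves the first bound.

Since $x^{j+1}=Tx^j-\lambda\xi^j$ and $\mathbb E_j\xi^j=0$, we have $\mathbb E(x_1^{j+1})^2\ge\lambda^2\mathbb E(\xi_1^j)^2$. Also, $\mathbb E(x_2^j)^2\ge(1-1/k)^{6k}\ge4^{-6}$ for $j\le3k$. The second bound follows from $r(x)^2=x_1^2/64+x_2^2/k^2$. ∎

### B.2 Proof of Proposition 6.2

Let $N=1$, $d=2$, $f_1(x)=x_1^2/2$ and $g=0$. Use (7) with $L_1=p_1=\rho_1=1$ and $\lambda=\frac14$. Start at $x^0=(1,0)$ and $y^0=Gx^0$, and take $K_0=D=\delta=1$ and $\eta=10$. Define

$$
\tilde V(z)=V(z)+\phi(\|y-Gx\|),\qquad\phi(t)=\frac1{\log(e+1/t)},\quad\phi(0)=0.
$$

This function is continuous and satisfies $\tilde V\ge V$.

When $y=Gx$, the acceleration method proposes a point that violates (11). Otherwise, it proposes $\hat u$ with $u=x+(0,\phi(\|y-Gx\|))$. This candidate satisfies (11), because

$$
\|\hat u-z\|_\Gamma\le\phi(\|y-Gx\|)+\|y-Gx\|_\Gamma\le\tilde V(z).
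$$

After basic step number $j+1$, we have $x_1=(3/4)^{j+1}$ and $\|y-Gx\|=\frac14(3/4)^j$. The candidate then has

$$
\tilde V(\hat u)=\tfrac14(3/4)^{j+1}\le10(j+1)^{-2},
$$

so it is accepted. By induction, basic steps and accepted steps alternate. The accepted step with counter $j$ increases $x_2$ by $\phi(\frac14(3/4)^j)$, which is of order $1/(j+1)$. Hence $x_2^k\to\infty$. ∎
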